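# Bayes optimal learning of deep attention networks with value matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attention-only networks with $L$ layers, $H$ untied softmax heads per layer and skip connections, acting on $T$ tokens of dimension $d$. All weights are unknown, and only input and output sequences are observed. Suppose that the data are noiseless, that weights and inputs have a density, and that the value width lies between $5LHT^2$ and $d/2$. We prove that $n\ge4LHT^2d$ samples then determine every hidden attention map. Under independent priors, the posterior is exactly a product of single-head posteriors. In this range of $n$, a head of width $r\le d$ becomes exactly recoverable at $n=r(2d-r)/\kappa+O(d)$, whatever its depth. Here $\kappa=T(T-1)$, or half of this with a causal mask. For Gaussian inputs and weights, i.i.d. query–key matrices and fixed $L,H,T$, we compute the limiting Bayes-optimal estimation and generalization errors at every ratio $n/d^2$. They are unchanged by output noise of variance $o(d)$, and a polynomial-time algorithm attains them to any fixed accuracy.

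## 1 Introduction

How many examples does a transformer need, and how well can it predict with fewer? High-dimensional teacher–student models can answer such questions exactly. For attention with large weight matrices, Boncoraglio, Troiani, Erba and Zdeborová [1] introduced the attention-indexed model. Using the replica method, they derived the Bayes-optimal error of one layer from $n=\alpha d^2$ samples. They also mapped deep attention into their framework. From two layers on, however, their equations involve a coupled denoising problem for several large matrices, which they leave open.

The deep model of [1] has no value matrices. This paper restores them as unknown weights and observes the output sequence. The problem gains parameters, yet it becomes solvable. The value matrices mark each route through the network with its own direction in embedding space. The outputs therefore record every hidden attention map, and the coupling between layers disappears.

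**Multi-layer, multi-head attention.** Let $X_0=X\in\mathbb R^{T\times d}$, with $T\ge2$ and rows $x_a$. For each of the $H$ heads $j$ of layer $\ell\le L$, set
$$A_j=\sigma_\beta\Big(\frac{X_{\ell-1}S_jX_{\ell-1}^\top}{\sqrt d}\Big),\qquad X_\ell=X_{\ell-1}+\sum_{j\text{ in layer }\ell}A_jX_{\ell-1}V_j. \tag{1}$$
Here $\sigma_\beta$ is the row-wise softmax at inverse temperature $\beta\in(0,\infty)$, with or without a causal mask. The weights are $S_j=Q_jK_j^\top/\sqrt{r_\ell d}$ and $V_j=U_jO_j^\top/\sqrt{vd}$, where $Q_j,K_j\in\mathbb R^{d\times r_\ell}$ and $U_j,O_j\in\mathbb R^{d\times v}$.

A *path* $\pi=(j_1,\dots,j_m)$ is a possibly empty sequence of heads in strictly increasing layers. Put $V_\pi=V_{j_1}\cdots V_{j_m}$ and $A_\pi=A_{j_m}\cdots A_{j_1}$. Expanding (1), as in [7, 8], gives
$$X_L=\sum_\pi A_\pi XV_\pi. \tag{2}$$

**Contributions.**

- For generic weights and inputs, noiseless data and a suitable value width, the deep problem splits exactly into $LH$ single-head problems once $n\ge4LHT^2d$ (Theorem 3.1). This holds at finite $d$.
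- In the same setting we locate the exact recovery threshold of each layer to within $6d$ samples, for every query–key width (Theorem 3.2).
- For Gaussian inputs and weights, with i.i.d. query–key matrices and fixed $L,H,T$, we compute the full Bayes-optimal learning curves (Theorem 4.1). They have no computational gap, even with noise of variance $o(d)$ (Theorem 4.2).

The results do not cover MLP blocks, normalization or tied weights. They do not solve the denoising problem of [1], which concerns the model without values. At finite query–key width we obtain the reduction and the threshold, but no explicit curve and no efficient algorithm at the threshold.

**Further related work.** Bayes-optimal learning of one extensive-rank matrix was analyzed in [3] and made rigorous in [4]. Deep attention has been solved at finite rank [5], and studied with query–key weights held fixed [6]. Xu, Sagitova, Zdeborová and Krzakala [2] express (1) through attention indices and analyze online SGD. They note that tractable static analyses of these models have been limited to one layer and one head.

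Chen and Li [9] learn one multi-head layer from random examples. Other work recovers weights from chosen queries [10, 11], or studies identifiability from the whole function or from probes [12–14]. Our focus is the sharp sample size, and the optimal error below it, where the weights are not identifiable.

Several proof ideas are borrowed. Spending one extra sample to pass from finitely many solutions to one is standard in generic identifiability; compare [19]. Our spectral step resembles that of column-wise sensing [15], and separating sources by nonnegativity comes from [16]. The state equations are derived by the leave-one-out method [17], with a uniqueness argument in the style of [18].

## 2 Setting

The dataset is $\mathcal D=(X^\mu,Y^\mu)_{\mu\le n}$, where $Y^\mu=X_L^\mu+\sqrt\Delta\,\Xi^\mu$ and the $\Xi^\mu$ are independent standard Gaussian matrices. The architecture and the prior are known.

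Let $\mathcal I=\{(a,b):b\ge2\}$ without a mask, and $\mathcal I=\{(a,b):2\le b\le a\}$ with it. Thus $\kappa=|\mathcal I|$ equals $T(T-1)$ or $T(T-1)/2$. Observing one attention map of a head, on known input rows $x_a$, is equivalent to observing $\kappa$ linear forms:
$$\frac1\beta\log\frac{A_{ab}}{A_{a1}}=\frac{x_aS(x_b-x_1)^\top}{\sqrt d},\qquad(a,b)\in\mathcal I. \tag{3}$$

We use two sets of assumptions.

**Generic setting.** There is no noise. The factors $Q_j,K_j,U_j,O_j$ and the inputs have a joint density, and
$$5LHT^2\le v\le d/2,\qquad n\ge4LHT^2d.$$
The usual choice $v=d/H$ is allowed when $H\ge2$ and $d\ge5LH^2T^2$. The heads of a layer can be permuted, so we number them by increasing $\|V_j\|_F$.

**Gaussian setting.** The inputs and the factors $U_j,O_j$ are standard Gaussian. Each $S_j$ has i.i.d. $\mathcal N(0,1/d)$ entries, which is the limit $r_\ell\to\infty$ of Gaussian factors. All these matrices are independent. We fix $L,H,T,\beta$ and let
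$$d\to\infty,\qquad n/d^2\to\alpha\in(0,\infty),\qquad v/d\to\nu\in(0,\infty),\qquad\Delta/d\to0.$$
The errors of an estimator are
$$\mathcal E^{(\ell)}_{\rm est}=\mathbb E\min_\varsigma\frac1{Hd}\sum_{j\text{ in layer }\ell}\|\hat S_{\varsigma(j)}-S_j\|_F^2,\qquad\mathcal E_{\rm gen}=\frac1d\,\mathbb E\|\hat Y(X^{\rm new})-X_L^{\rm new}\|_F^2,$$
where $\varsigma$ permutes the heads of the layer. The Bayes-optimal errors are their infima over estimators.

## 3 Statistical limits for deep attention

**Theorem 3.1 (Decoupling).** *In the generic setting, a measurable function of $\mathcal D$ almost surely returns all value matrices $V_j$, all attention maps $A_j^\mu$ and all hidden states $X_\ell^\mu$.*

*Suppose also that the $S_j$ are independent of each other and of the values and inputs, with a common law within each layer. Then, given $\mathcal D$, the $S_j$ are independent. The conditional law of $S_j$, for $j$ in layer $\ell$, is the posterior of a single softmax head with inputs $X^\mu_{\ell-1}$ and labels $A_j^\mu$.*

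The proof is in Appendix B. Each factor is the untied version of the single-layer problem of [1]. The attention maps can thus be known long before the matrices that produce them.

**Theorem 3.2 (Recovery threshold).** *In the generic setting, put $r=\min(r_\ell,d)$ and $D_\ell=r(2d-r)$.*

1. *If $n\ge D_\ell/\kappa+6d$, an estimator recovers every $S_j$ of layer $\ell$ exactly, almost surely.*
2. *If $n<D_\ell/\kappa$, no estimator recovers any of them exactly with positive probability.*

The proof is in Appendix C. Take $T$ fixed, $r_\ell/d\to\rho\in(0,1]$ and $LH=o(d)$. The threshold for $n/d^2$ is then
$$\alpha_{\rm recovery}=\rho(2-\rho)/\kappa.$$
Layers are therefore recovered in order of width, regardless of depth. A narrow last layer can be known exactly while the first layer is still undetermined. A global parameter count is misleading: for $r_\ell=v=d/H$ it would suggest that order $Ld/T$ samples suffice.

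## 4 Results for Gaussian weights

**Attention indices.** Fix a layer $\ell$. For paths $\pi,\pi'$ in the layers below $\ell$ and tokens $a,b$, write $\iota=(\pi,\pi',a,b)$. Following [1, 2], define
$$h_\iota(S,X)=\frac{x_aV_\pi SV_{\pi'}^\top x_b^\top-\delta_{ab}\operatorname{Tr}(V_\pi SV_{\pi'}^\top)}{\sqrt d}, \tag{4}$$
and put $h^j=h(S_j,X)$. Up to the subtracted traces, which vanish in the limit, the logits of head $j$ are
$$z_{ab}=\sum_{\pi,\pi',a',b'}(A_\pi)_{aa'}(A_{\pi'})_{bb'}\,h^j_{(\pi,\pi',a',b')}.$$
Together with $A_j=\sigma_\beta(z)$, this defines all attention maps recursively as functions $A(h)$ of $h=(h^j)_j$.

Let $B_\ell(A)$ be the matrix sending $h^j$ to $(z_{ab}-z_{a1})_{(a,b)\in\mathcal I}$. It has rank $\kappa$, because its columns $(\emptyset,\emptyset,a,b)$ with $(a,b)\in\mathcal I$ form an identity matrix.

**Their covariance.** On $\mathbb R^{d\times d}$, consider the operators $\mathcal V_\iota:S\mapsto V_\pi SV_{\pi'}^\top$ and $\mathsf F:S\mapsto S^\top$, with normalized trace $\operatorname{tr}=d^{-2}\operatorname{Tr}$. If $\iota'$ has tokens $a',b'$, set
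$$\Sigma_{\iota\iota'}=\mathcal V_\iota^*(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}\mathsf F)\mathcal V_{\iota'},$$
$$\Sigma(\hat q)=\sum_{\iota,\iota'}\hat q_{\iota\iota'}\Sigma_{\iota\iota'},\qquad\Sigma^*(G)_{\iota\iota'}=\operatorname{tr}(G\Sigma_{\iota'\iota}).$$
These operators have an explicit free-probability limit, described in Appendix A. We keep the same symbols for it. The state equations of layer $\ell$, in this limit, are
$$\Omega=\Sigma^*\big[(1+\Sigma(\hat q))^{-1}\big],\qquad\hat q=\alpha\,\mathbb E\big[B^\top(B\Omega B^\top)^{-1}B\big], \tag{5}$$
where $B=B_\ell(A(h))$ and $h$ is standard Gaussian. Both unknowns are matrices of fixed size.

**Theorem 4.1 (Bayes-optimal errors).** *Assume the Gaussian setting. For $\kappa\alpha<1$, equations (5) have a unique solution with $\Omega=\Omega_\ell$ positive definite. For $\kappa\alpha\ge1$, put $\Omega_\ell=0$.*

*For each head $j$, in layer $\ell$, draw $\omega^j\sim\mathcal N(0,I-\Omega_\ell)$ and $\xi^j\sim\mathcal N(0,\Omega_\ell)$, all independently. Put $\bar A_\pi(\omega)=\mathbb E_\xi A_\pi(\omega+\xi)$. Then the Bayes-optimal errors satisfy*
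$$\mathcal E^{(\ell)}_{\rm est}\to(1-\kappa\alpha)_+,\qquad\mathcal E_{\rm gen}\to\sum_\pi\mathbb E\|A_\pi(\omega+\xi)-\bar A_\pi(\omega)\|_F^2. \tag{6}$$

The equations of different layers can be solved separately. Every layer has the same estimation error, and depth enters the generalization error through the matrices $\Omega_\ell$ and the composition $A(h)$.

The condition $\Delta=o(d)$ cannot be weakened. The mutual information between weights and data is at most $\sum_\mu\mathbb E\|X_L^\mu\|_F^2/(2\Delta)=O(d^3/\Delta)$. If $\Delta\ge cd$, the Gaussian rate–distortion bound keeps the estimation error bounded away from zero at every fixed $\alpha$.

**A matching algorithm.** Let $p=(H+1)^L-1$ be the number of nonempty paths. Let $\mathcal S$ be the set of row-stochastic $T\times T$ matrices compatible with the mask. For $d\times d$ matrices write $\|G\|^2=\|G\|_F^2/d$.

> **Algorithm 1** (parameter $\eta>0$).
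>
> 1. Form the linear map $Z(G)=\big(d^{-1}(Y^\mu-X^\mu)G^\top X^{\mu\top}\big)_{\mu\le n}$. Compute its top $p$ right singular vectors $G_1,\dots,G_p$, with $\|G_i\|=1$. Cap the singular values of each $G_i$ at a large constant $C_0(L,H,\nu)$.
> 2. For $\Theta$ in a $(1/\log d)$-net of $O(p)$, with rows indexed by nonempty paths, put $\hat V_\pi=\sum_i\Theta_{\pi i}G_i$. Choose $\Theta$ minimizing
> $$\sum_{\pi=(j_1,\dots,j_m)\ne\emptyset}\|\hat V_\pi-\hat V_{j_1}\cdots\hat V_{j_m}\|^2+\frac1n\sum_{\mu,j}\operatorname{dist}\big(Z(\hat V_j)^\mu,\mathcal S\big)^2.$$
> Let $\hat A_j^\mu$ be the projection of $Z(\hat V_j)^\mu$ on $\mathcal S$, and put $\hat V_\emptyset=I$.
> 3. Let $\hat y_j^\mu$ be the log-ratios (3) of the entries $\max((\hat A_j^\mu)_{ab},e^{-1/\eta})$. Define $\hat h$ by (4) with $\hat V$ in place of $V$. For each head, minimize
> $$\sum_\mu\big|\hat y_j^\mu-B_\ell(\hat A^\mu)\hat h(S,X^\mu)\big|^2+\eta d\|S\|_F^2.$$
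> Let $\hat S_j$ be the projection of the minimizer on $\{\|S\|\le2\}$.
> 4. On a new input $X$, put $\hat\omega^j=\hat h(\hat S_j,X)$ and predict $\sum_\pi\bar A_\pi(\hat\omega)X\hat V_\pi$.

The functions $\bar A_\pi$ do not depend on $d$, and need only be evaluated to accuracy $\eta$.

**Theorem 4.2 (No computational gap).** *In the Gaussian setting, Algorithm 1 runs in time polynomial in $d$, with an exponent independent of $L,H,T$. Its errors tend to the limits (6) as $d\to\infty$ and then $\eta\to0$.*

Appendix D solves (5) and proves that (6) is a lower bound. Appendix E shows that the algorithm attains it.

## Appendix A. Notations and tools

Put $J=\mathbf 1e_1^\top$ and $\Pi=I_T-J$. For $t\in\mathbb R^{LH}$, define $A[t]_j=J+t_j\Pi$ and $t_\pi=\prod_{j\in\pi}t_j$. Since $J$ and $\Pi$ are complementary idempotents,
$$A[t]_\pi=J+t_\pi\Pi,\qquad(A[t]_\pi)_{22}=t_\pi. \tag{7}$$
For $t\in[0,1]^{LH}$ these matrices lie in $\mathcal S$.

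To $w\in\mathbb R^{\mathcal I}$ we associate the matrix $W$ defined by $\sum W_{ab}z_{ab}=\sum_{\mathcal I}w_{ab}(z_{ab}-z_{a1})$. The map $w\mapsto W$ is injective, and $W\mathbf 1=0$. If $w$ is supported on causal pairs, then $W$ is lower triangular.

**Dimension counting [20].** A semialgebraic subset of Euclidean space either has interior or lies in the zero set of a nonzero polynomial. A semialgebraic union of sets of codimension at least $c$, over a family of dimension less than $c$, is null. A nonzero real-analytic function on Euclidean space vanishes only on a null set.

**Finite fibres.** Let $F$ be a polynomial map on a semialgebraic manifold $\mathcal M$, and suppose it is an immersion outside a null semialgebraic set $N$. Then almost every point lies in a finite fibre. Indeed, $\dim F(N)<\dim\mathcal M$ and $F$ has finite fibres on $\mathcal M\setminus N$, so $F^{-1}(F(N))$ is null. All other fibres are discrete and semialgebraic.

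**Free limit [21, 22].** In the Gaussian setting, the operator norms of the $V_j$ are bounded with high probability and in every moment. The $V_j$ converge in $*$-distribution, in probability, to $*$-free R-diagonal elements with the singular value law of $U_jO_j^\top/\sqrt{vd}$ in the limit. These generate a tracial von Neumann algebra $(\mathcal R,\tau)$, and $\tau(V_jV_j^*)=1$. Distinct words in the $V_j$, without adjoints, are orthonormal.

The operators of Section 4 therefore converge to elements of $(\mathcal R\bar\otimes\mathcal R)\rtimes\mathbb Z_2$. There $\mathcal V_\iota=V_\pi\otimes V_{\pi'}$, the element $\mathsf F$ exchanges the two factors, and
$$\operatorname{tr}(y\otimes y')=\tau(y)\tau(y'),\qquad\operatorname{tr}((y\otimes y')\mathsf F)=0.$$
In particular, $\Sigma^*(1)=I$ in the limit.

**Sample covariances [23].** Let $z_1,\dots,z_m\in\mathbb R^D$, with $m\ge2D$, be i.i.d., centred and isotropic, with marginal fourth moments at most $b$. With probability at least $1-1/D$,
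$$\Big\|\sum z_\mu z_\mu^\top\Big\|_{\rm op}\le C_b\big(m+\max|z_\mu|^2\big).$$
Apply this to $x_a^\top x_b$ for $a\ne b$, and to $(x_a^\top x_a-I)/\sqrt2$ in the symmetric matrices, adding dummy samples if needed. Gaussian hypercontractivity bounds the fourth moments. For $n=O(d^2)$ we get, with high probability and for all $G$,
$$\sum_\mu\|X^\mu GX^{\mu\top}-(\operatorname{Tr}G)I_T\|_F^2+\sum_\mu\|\Xi^\mu GX^{\mu\top}\|_F^2\le Cd^2\|G\|_F^2. \tag{8}$$

**Small values [24].** A nonzero polynomial $f$ of degree at most $T$ in standard Gaussians satisfies $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le CT\epsilon^{1/T}$. If $f$ has at most $T^2$ variables, equivalence of norms gives $|f(0)|\le C_T\|f\|_{L^2}$. Hence
$$\mathbb E\log|f|\ge\log|f(0)|-C_T'. \tag{9}$$

## Appendix B. From deep self-attention to independent heads

We first treat the attention maps as free variables. Let $\mathcal A$ be the affine hull of $\mathcal S^{LH}$, of dimension $k=LH\kappa$. For $A\in\mathcal A$, let $M_V(A)$ be the operator $X\mapsto\sum_\pi A_\pi XV_\pi$.

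Call $V$ *good* if every $V_j$ has rank $v$ and the following three conditions hold.

- **(G1)** Let $c_\emptyset$ be arbitrary. For $\pi\ne\emptyset$, let $c_\pi=u^\top\big(\sum_{i=1}^3\lambda_iA^{(i)}_\pi\big)u'$, for some $A^{(i)}\in\mathcal A$, $\lambda\in\mathbb R^3$ and $u,u'\in\mathbb R^T$. If $\sum c_\pi V_\pi$ has rank at most $2k$, then $c=0$.
- **(G2)** The matrices $V_i$ and $V_iV_j$, over all heads $i,j$, are linearly independent.
- **(G3)** A combination of the $V_i$ with at least two nonzero coefficients has rank greater than $v$.

Applying (G1) to the $d\times d$ blocks of an operator gives
$$\operatorname{rank}\sum_{i=1}^3\lambda_iM_V(A^{(i)})\le2k\quad\Longrightarrow\quad\sum_{i=1}^3\lambda_iA^{(i)}=0. \tag{10}$$

**Lemma B.1.** *Almost every choice of factors gives a good $V$.*

*Proof.* We drop normalizing constants. For (G1), we claim that for each fixed $c\ne0$, the matrix $f=\sum c_\pi V_\pi$ has rank above $2k$ outside a set of codimension $v-2k$.

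This is clear if $f$ is a multiple of $I$. Otherwise choose a head $j$ in the highest layer occurring in $f$. Write $f=f_0+f_1U_jO_j^\top$, where $f_0$ does not involve $j$ and $f_1\ne0$ involves only lower layers. By induction on the highest layer, $f_1$ has $2k+1$ independent rows outside codimension $v-2k$. These rows of $f_1U_j$ are independent outside codimension $v-2k$ in $U_j$. The same rows of $f$ are then a surjective affine function of $O_j$, so they are independent outside codimension $d-2k$. This proves the claim.

The vectors $c$ in (G1) form a family of dimension at most $3k+2T+4$. This is less than $v-2k$, because $v\ge5LHT^2\ge5k+5T$. So (G1) holds almost everywhere.

Condition (G2) is the nonvanishing of a polynomial. It holds for $V_i=e_0e_i^\top+e_ie_0^\top$, with $e_0,\dots,e_{LH}$ orthonormal.

For (G3), fix coefficients that are nonzero at heads $i$ and $j$. The matrix $[U_i,U_j]$ has $v+1$ independent rows outside codimension $v$. These rows of the combination are a surjective affine function of $(O_i,O_j)$, so they are independent outside codimension $d-v\ge v$. The coefficients have only $LH<v$ parameters. ∎

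**Lemma B.2.** *Let $V$ and $V'$ be good.*

*(a) For almost every $X$, the map $A\mapsto M_V(A)X$ is injective on $\mathcal A$.*

*(b) If $\{(X,A):M_V(A)X\in M_{V'}(\mathcal A)X\}$ is not null, then $V'=V$ up to permutations within layers.*

*Proof.* (a) For $A\ne A'$, the kernel of $M_V(A)-M_V(A')$ has codimension above $2k$, by (10). The pairs $(A,A')$ form a family of dimension $2k$.

(b) The set contains a product of open boxes. Fix $A$ in the second box. The kernels of $M_V(A)-M_{V'}(A')$, for $A'\in\mathcal A$, cover the first box. Those of codimension above $k$ cover a null set. By (10), at most one $A'$ gives rank at most $k$. Its kernel must have positive measure, so the difference vanishes. We obtain a function $\phi$ on the box with
$$M_V(A)=M_{V'}(\phi(A)). \tag{11}$$
The left side is affine in each coordinate of $A$. By (10), applied to three points on a coordinate line, so is $\phi$. Hence $\phi$ is a polynomial, and (11) extends to all of $\mathcal A$.

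Put $A'(t)=\phi(A[t])$ and multiply (11) by $\Pi$. For all tokens $a,b$,
$$\Pi_{ab}\sum_{\pi\ne\emptyset}t_\pi V_\pi=\sum_{\pi\ne\emptyset}(\Pi A'_\pi(t))_{ab}V'_\pi.$$
At $t=0$, condition (G1) gives $\Pi A'_j(0)=0$. Unit row sums imply $\Pi A'_j=\Pi A'_j\Pi$. So $\Pi A'_\pi$ is a product of the matrices $\Pi A'_j$, and is $O(|t|^{|\pi|})$. Comparing Taylor coefficients at $a=b=2$ gives
$$V_\pi\in\operatorname{span}\{V'_{\pi'}:1\le|\pi'|\le|\pi|\}\qquad(\pi\ne\emptyset).$$

For $|\pi|=1$, condition (G3) yields $V_j=c_jV'_{\varsigma(j)}$, where $\varsigma$ is a bijection since the $V_j$ are independent. For $|\pi|=2$, condition (G2) shows that $\varsigma$ preserves the strict order of layers. Every head lies on a path of length $L$, so $\varsigma$ preserves each layer. Relabel so that $\varsigma$ is the identity.

Finally, apply (11) to inputs with equal rows. This gives $\sum_\pi(c_\pi-1)V'_\pi=0$, with $c_\pi=\prod_{j\in\pi}c_j$. By (7) and (G1), every $c_j$ equals 1. ∎

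**Lemma B.3.** *Let $n_1=2LHTd$. On tuples $V$ of rank-$v$ matrices, inputs $X^\mu$ and points $A^\mu\in\mathcal A$, consider the map*
$$(V,(X^\mu,A^\mu)_{\mu\le n_1})\mapsto(X^\mu,M_V(A^\mu)X^\mu)_{\mu\le n_1}.$$
*Almost every point lies in a finite fibre.*

*Proof.* The map is polynomial in the factors, so it suffices to find one point where it is an immersion. Replace $V$ by $\epsilon V$ and expand to first order in $\epsilon$. It then suffices to treat $(V,A)\mapsto(\sum_iA_i^\mu X^\mu V_i)_\mu$ for some fixed inputs.

Choose a generic $V$ and a generic basis $X^{(1)},\dots,X^{(Td)}$ of $\mathbb R^{T\times d}$. Since $2T\le v$ and $2TLH\le d$, the vectors $x_b^{(1)}V_i$ and $x_b^{(q)}V_i$, over all $b$ and $i$, are independent for each $q\ge2$.

Give each head $j$ a group of samples, with inputs $X^{(q)}$ for all $q$ and $X^{(1)}+X^{(q)}$ for $q\ge2$. In this group take $A_j=I$, and $A_i=J$ for $i\ne j$. Fill any remaining samples with copies.

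A kernel vector of the differential satisfies, on each sample,
$$\sum_i(\delta A_i\,XV_i+A_iX\,\delta V_i)=0. \tag{12}$$
In group $j$, subtract the first row from the second:
$$(x_2-x_1)\delta V_j=\sum_{b,i}c_{bi}(X)\,x_bV_i$$
for some scalars $c_{bi}(X)$. Compare the inputs $X^{(1)}$, $X^{(q)}$ and their sum. Independence shows that $c(X)$ is the same for all three. The identity therefore holds for all $X$ with constant $c$, and $\delta V_j=\sum_ic_{2i}V_i$.

Since $\delta V_j$ is tangent to the rank-$v$ matrices, its compression between the left and right kernels of $V_j$ vanishes. The compressions of the other $V_i$ are generically independent, as $d-v\ge LH$. Thus $\delta V_j=c_jV_j$ for some scalar $c_j$. Equation (12) now gives $\delta A_j^\mu=-c_jA_j^\mu$. The rows of $\delta A_j^\mu$ sum to zero and those of $A_j^\mu$ sum to one, so $c_j=0$. ∎

The true attention maps are not free variables. The next lemma shows that they avoid any given algebraic exceptional set.

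**Lemma B.4.** *Let $f$ be a nonzero polynomial in the value factors, the inputs and $(A^\mu)\in\mathcal A^n$. After substituting the maps (1), $f$ is nonzero for almost all weights and inputs.*

*Proof.* The resulting function is analytic, so we need only show that it is not identically zero. Order the heads by layer, and induct on the last head $j$ whose maps occur in $f$. If none occurs, there is nothing to prove.

Write the maps of head $j$ in terms of their log-ratios $y=(\log(A^\mu_{ab}/A^\mu_{a1}))$, and clear denominators. We obtain a finite sum $\sum_mf_me^{\langle m,y\rangle}$ over integer vectors $m$. The polynomials $f_m$ involve the maps of earlier heads only, and are not all zero. By induction, one of them is nonzero almost everywhere.

For an integer vector $m\ne0$, the analytic function $\langle m,y\rangle$ is not identically zero. To see this, take $V=0$ and $S_j=e_1e_2^\top$ in (3). So the exponents are distinct almost everywhere.

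At a point with both properties, replace $Q_j$ by $tQ_j$. The sum becomes $\sum_mf_me^{t\langle m,y\rangle}$, which is not identically zero in $t$. ∎

*Proof of Theorem 3.1.* The decoder returns a good $V'$ and points $A'^\mu\in\mathcal A$ such that $Y^\mu=M_{V'}(A'^\mu)X^\mu$ for all $\mu$.

First let the $A^\mu$ be free variables. Almost everywhere, $V$ is good and the first $n_1$ samples leave finitely many candidates $V'$. Since $n>n_1$, Lemma B.2(b) and Fubini's theorem show that one more sample removes all good candidates except relabellings of $V$. Lemma B.2(a) then determines every $A^\mu$. The failure set is null and semialgebraic, so by Lemma B.4 the true data avoid it almost surely. The hidden states follow from (1).

For the posterior, generate the model as follows. Draw the values and inputs, and proceed up the layers. For each head, draw its maps from their conditional law given the hidden states. Then draw $S_j$ from the single-head posterior. Later layers use $S_j$ only through its maps, so all the draws of the $S_j$ can be postponed to the end, where they are independent. Finally, conditioning on the values, inputs and maps is the same as conditioning on $\mathcal D$, by the first part. ∎

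## Appendix C. The recovery threshold

Write $D=D_\ell$. Let $\mathcal M_r$ be the manifold of rank-$r$ matrices, which has dimension $D$. Let $\mathcal T$ be its tangent space at some $S$.

**Lemma C.1.** *If $n_0>\max(4\kappa d,\ D/\kappa+5d)$, then for almost all $n_0$ inputs the forms (3) are jointly injective on $\mathcal T$.*

*Proof.* We bound the codimension of the set of inputs on which a given $E\in\mathcal T\setminus\{0\}$ is invisible.

Suppose that every nontrivial combination of $q$ quadratic forms has rank at least $2q$. Then their common zero set has codimension at least $q$. This is clear where the gradients are independent. The remaining points form a union of subspaces of codimension at least $2q$, over a family of dimension $q-1$.

A combination of the forms (3), evaluated at $E$, is the quadratic form $X\mapsto\sum W_{ab}x_aEx_b^\top$. We have two bounds on its rank.

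- Suppose $W\ne0$ is lower triangular. Since $W\mathbf 1=0$, it has a nonzero off-diagonal entry. The Hessian then has a block proportional to $E$, so its rank is at least $\operatorname{rank}E$.
- For any $W\ne0$, the rank is at least $\min_\pm\operatorname{rank}(E\pm E^\top)$. If $u^\top Wu\ne0$ for some $u$, restrict to inputs $X=ux$. Otherwise $W$ is skew, and a block is proportional to $E-E^\top$.

Next, $\mathcal T^\perp=\ker S^\top\otimes\ker S$. Both kernels have dimension $m=d-r$, and $D=d^2-m^2$. The symmetric or skew elements of $\mathcal T^\perp$ are supported on the intersection of the kernels. So the projections of $\mathcal T^\perp$ on the symmetric and on the skew matrices have dimensions at least $m^2/2$ and $(m^2-m)/2$. The symmetric elements of $\mathcal T$, and likewise its skew elements, therefore form a space of dimension at most $(D+d)/2$.

We divide $\mathcal T\setminus\{0\}$ into three parts. The second is used only without a mask, where the causal pairs supply $\kappa/2$ of the forms.

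| Matrices $E$ | Dimension at most | Codimension per input at least |
|---|---|---|
| $\operatorname{rank}E<2\kappa$ | $4\kappa d$ | $1$ |
| $\operatorname{rank}E\ge2\kappa>\min_\pm\operatorname{rank}(E\pm E^\top)$ | $(D+d)/2+2\kappa d$ | $\kappa/2$ |
| all others | $D$ | $\kappa$ |

The first row uses that $x_2E(x_2-x_1)^\top$ is a nonzero polynomial. In each row, $n_0$ times the codimension exceeds the dimension. ∎

*Proof of Theorem 3.2.* (1) By Theorem 3.1 we know the hidden states and the forms (3) of $S_j$. The assumptions on $n$ allow $n_0=n-1$ in Lemma C.1.

Treat the hidden states first as free inputs. By Fubini's theorem and the finite-fibre principle, for almost all inputs and $S_j$ the first $n-1$ samples leave finitely many candidates in $\mathcal M_r$. The last sample removes every false one, almost surely.

The exceptional set lies in the zero set of a nonzero polynomial in $Q_j,K_j$ and the inputs. Substitute the true hidden states into this polynomial. The result is analytic and not identically zero, since the hidden states equal the inputs when $V=0$. So the exceptional set is avoided almost surely.

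(2) Fix the inputs and all other weights. The data depend on $S_j$ only through $\kappa n<D$ linear forms. The set of matrices that an estimator recovers therefore meets each fibre of these forms at most once. By the constant rank theorem and Fubini's theorem, this set is null in $\mathcal M_r$. ∎

## Appendix D. Bayes optimal analysis for Gaussian weights

Limits of random quantities are in probability. Constants $C$ depend on neither $d$ nor $\eta$.

### D.1 Concentration of the indices

Fix a layer. View $s_j=\sqrt d\,S_j$ as a standard Gaussian vector in $\mathbb R^{d^2}$, and write (4) as $h^{j,\mu}=\Psi_\mu s_j$. The matrix $\Psi_\mu$ depends only on $V$ and $X^\mu$. Wick's formula gives
$$\Sigma(\hat q)=d^2\,\mathbb E_X[\Psi^\top\hat q\Psi],\qquad\Sigma^*(\Lambda)=\mathbb E_X[\Psi\Lambda\Psi^\top].$$
Both maps therefore preserve the semidefinite order.

Let $\Lambda$ be independent of $X^\mu$, with bounded operator norm. The entries of $\Psi_\mu\Lambda\Psi_\mu^\top$ have gradients in $X^\mu$ of $L^2$ norm $O(d^{-1/2})$. By the Gaussian Poincaré inequality,
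$$\Psi_\mu\Lambda\Psi_\mu^\top=\Sigma^*(\Lambda)+O_{L^2}(d^{-1/2}). \tag{13}$$
In particular $\Psi_1\Psi_1^\top\to I$. Also $\Psi_1\Psi_2^\top\to0$, since its entries have second moment $O(d^{-2})$.

Given $V$ and the inputs, the indices are Gaussian and independent across heads. The indices of two samples thus converge jointly to independent standard Gaussians, with bounded moments. The traces subtracted in (4) contribute $O(d^{-1/2})$. By exchangeability and Chebyshev's inequality, the empirical law of $(h^\mu,A^\mu)$ converges, with all moments, to that of $(h,A(h))$.

The law of $A(h)$ has support $\mathcal S^{LH}$. Indeed, given the earlier heads, $B_\ell h^j$ is a nondegenerate Gaussian.

### D.2 Regularized state equations

For $\eta\ge0$, define in the limit algebra
$$\hat q_\eta(\Omega)=\alpha\,\mathbb E[B^\top(\eta+B\Omega B^\top)^{-1}B],\qquad f_\eta(\Omega)=\Sigma^*\big[(1+\Sigma(\hat q_\eta(\Omega)))^{-1}\big].$$
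Here $\Omega\succeq0$, and $\Omega\succ0$ if $\eta=0$. In both cases $0\prec f_\eta(\Omega)\preceq I$.

**Lemma D.1.** *If $\eta\le\eta'$, $\Omega=f_\eta(\Omega)$ and $\Omega'=f_{\eta'}(\Omega')$, then $\Omega\preceq\Omega'$. In particular each $f_\eta$ has at most one fixed point.*

*Proof.* Let $t$ be minimal with $\Omega\preceq t\Omega'$, and suppose $t>1$. Then $\hat q_\eta(\Omega)\succeq\hat q_{\eta'}(\Omega')/t$. Put $\Lambda=\Sigma(\hat q_{\eta'}(\Omega'))$. We have
$$(1+\Lambda/t)^{-1}\preceq t'(1+\Lambda)^{-1},\qquad t'=t\,\frac{1+\|\Lambda\|_{\rm op}}{t+\|\Lambda\|_{\rm op}}<t.$$
Applying $\Sigma^*$ gives $\Omega\preceq t'\Omega'$, a contradiction. ∎

Put $B_\mu=B_\ell(A^\mu)$ and $\Phi_\mu=B_\mu\Psi_\mu$, and stack the $\Phi_\mu$ into a matrix $\Phi$. It is independent of the $s_j$ of layer $\ell$. For $\eta>0$, let $R=(1+\eta^{-1}\Phi^\top\Phi)^{-1}$.

**Lemma D.2.** *For $\eta>0$, the map $f_\eta$ has a fixed point $\Omega^\eta$. With $G^\eta=(1+\Sigma(\hat q_\eta(\Omega^\eta)))^{-1}$, we have $\Sigma^*(R)\to\Omega^\eta$ and $\operatorname{tr}R\to\operatorname{tr}G^\eta$.*

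*Proof.* Let $R_\mu$ be $R$ with sample $\mu$ removed. It is independent of $X^\mu$, and $R_\mu-R$ has rank at most $\kappa$ and norm at most 1. For bounded $\Lambda$ depending only on $V$, the Woodbury identity gives
$$\operatorname{tr}\Lambda=\operatorname{tr}(\Lambda R)+\frac1{d^2}\sum_\mu\operatorname{Tr}\big[(\eta+\Phi_\mu R_\mu\Phi_\mu^\top)^{-1}\Phi_\mu R_\mu\Lambda\Phi_\mu^\top\big].$$
Apply (13) to both quadratic forms. The dependence of $B_\mu$ on $X^\mu$ is harmless, because $B_\mu$ is bounded. Then use the convergence of the empirical law of $A^\mu$, which is uniform over compact sets of $\Omega$. With $\hat q=\hat q_\eta(\Sigma^*(R))$, we get
$$\operatorname{tr}\Lambda=\operatorname{tr}[\Lambda(1+\Sigma(\hat q))R]+o(1).$$

Take $\Lambda=\Lambda_0(1+\Sigma(q))^{-1}$, with $\Lambda_0=1$ or $\Lambda_0=\Sigma_{\iota'\iota}$. This family is Lipschitz in $q\succeq0$. By a finite net, the estimate is uniform over bounded $q$, and so it holds at $q=\hat q$. Therefore
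$$\Sigma^*(R)=f_\eta(\Sigma^*(R))+o(1),\qquad\operatorname{tr}R=\operatorname{tr}(1+\Sigma(\hat q))^{-1}+o(1).$$
Compactness gives a fixed point, and its uniqueness gives convergence. ∎

### D.3 Removing the regularization

**Lemma D.3.** *Fix $A\in\mathcal S^{LH}$ and $w\ne0$, and put $\Sigma_w=\Sigma(B^\top ww^\top B)$ with $B=B_\ell(A)$. In the limit algebra, the support projection of $\Sigma_w$ has trace at least $1/2$. Its trace is 1 unless $W$ is symmetric or skew.*

*Proof.* Let $M$ be the $Td\times Td$ matrix of $X\mapsto X_{\ell-1}$, with the attention maps frozen at $A$. We first show that $M$ has few small singular values.

It is a product of layer matrices. In one layer, the $i$-th rows of the factors $O_j$ affect only $T$ rows of the layer matrix. Fix all the other Gaussians. The determinant is then a constant times a $T\times T$ determinant with affine entries. It is thus a polynomial of degree at most $T$ in at most $T^2$ standard Gaussians.

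Use (9) to set these rows to zero, one $i$ at a time. The layer matrix ends as the identity, so $\mathbb E\log|\det M|\ge-Cd$. Also $\mathbb E\|M\|_F^2=O(d)$. Hence the fraction $\theta$ of singular values below $\epsilon$ satisfies $\mathbb E\theta\le C/\log(1/\epsilon)$.

Let subscripts $\pm$ denote symmetric and skew parts. The variance formula for Gaussian quadratic forms gives
$$\langle S,\Sigma_wS\rangle_F=2\|M^\top NM\|_F^2,\qquad N=W_+\otimes S_++W_-\otimes S_-.$$
Require $N$ to annihilate the left singular vectors of $M$ with singular value below $\epsilon$. This imposes at most $\theta T^2d^2$ linear conditions on $S$. Under them,
$$\langle S,\Sigma_wS\rangle_F\ge2\epsilon^4\big(\|W_+\|_F^2\|S_+\|_F^2+\|W_-\|_F^2\|S_-\|_F^2\big).$$
Apply the min–max principle, and let $d\to\infty$ and then $\epsilon\to0$. ∎

**Lemma D.4.** *Suppose $\kappa\alpha<1$. As $\eta\downarrow0$, the matrix $\Omega^\eta$ converges to the unique positive definite solution $\Omega_\ell$ of (5), and $\operatorname{tr}G^\eta\to1-\kappa\alpha$.*

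*Proof.* By Lemma D.1, $G^\eta$ decreases to some $G^0\succeq0$. Put $\Gamma_A(G)=B\Sigma^*(G)B^\top$. Since $1-G^\eta=G^\eta\Sigma(\hat q_\eta(\Omega^\eta))$, every continuous $\varphi$ satisfies
$$\operatorname{tr}[\varphi(G^\eta)(1-G^\eta)]=\alpha\,\mathbb E\operatorname{Tr}\big[\Gamma_A(\varphi(G^\eta)G^\eta)\,(\eta+\Gamma_A(G^\eta))^{-1}\big]. \tag{14}$$

Take $\varphi(x)=(1-x/\epsilon)_+$. Then $\Gamma_A(\varphi(G^\eta)G^\eta)$ is bounded above both by $\Gamma_A(G^\eta)$ and by $C\epsilon I$. Evaluate the trace in an eigenbasis of $\Gamma_A(G^\eta)$. The right side of (14) is at most $\alpha\,\mathbb E\sum_i\min(1,C\epsilon/\gamma_i)$, where the $\gamma_i$ are the eigenvalues of the smaller matrix $\Gamma_A(G^0)$. Letting $\eta\to0$ and then $\epsilon\to0$ gives
$$\operatorname{tr}\mathbf 1_{\{G^0=0\}}\le\alpha\,\mathbb E\dim\ker\Gamma_A(G^0). \tag{15}$$
In particular $G^0\ne0$.

If $w\in\ker\Gamma_A(G^0)$, then $\operatorname{tr}(G^0\Sigma_w)=0$, so $G^0$ vanishes on the support of $\Sigma_w$. By Lemma D.3, $W$ is symmetric or skew. With the causal mask this forces $w=0$.

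Without a mask, each kernel is a linear space of symmetric matrices, or of skew matrices, with zero row sums. Its dimension is at most $T(T-1)/2=\kappa/2$. If any kernel were nontrivial, Lemma D.3 and (15) would give $1/2\le\alpha\kappa/2$, which is false.

So $\Gamma_A(G^0)\succ0$ for every $A$, uniformly by compactness. Hence $\hat q_\eta(\Omega^\eta)$ converges, $G^0$ is invertible, and $\Sigma^*(G^0)\succ0$ solves (5). Uniqueness is Lemma D.1. Equation (14) with $\varphi=1$ gives $1-\operatorname{tr}G^0=\kappa\alpha$. ∎

Adding samples decreases $R$. Therefore, for every $\alpha$,
$$\lim_{\eta\to0}\lim_{d\to\infty}\operatorname{tr}R=e:=(1-\kappa\alpha)_+,\qquad\lim_{\eta\to0}\lim_{d\to\infty}\Sigma^*(R)=\Omega_\ell. \tag{16}$$

### D.4 The lower bound

Let $P_\ell$ project on the common kernel of $\Phi$ and of the finitely many traces in (4). Then $0\preceq P_\ell\preceq R$, and counting equations gives $\operatorname{tr}P_\ell\ge e-o(1)$. By (16), $\operatorname{tr}(R-P_\ell)$ vanishes in the double limit. It follows that
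$$\operatorname{tr}P_\ell\to e,\qquad\Sigma^*(P_\ell)\to\Omega_\ell.$$

Let $\mathcal G$ consist of the inputs, the values, the noise and the vectors $\bar s_j=(1-P_\ell)s_j$ of all heads. It determines $\mathcal D$. Reveal the $\bar s_j$ in layer order. Each $P_\ell$ is determined by what has already been revealed, and $P_\ell s_j$ affects nothing later. So, given $\mathcal G$, the vectors $P_\ell s_j$ are independent with laws $\mathcal N(0,P_\ell)$.

For any $\mathcal G$-measurable $\hat s$, the quantity $|\hat s-s_j|^2$ therefore stochastically dominates a chi-square variable with $\operatorname{rank}P_\ell$ degrees of freedom. A union bound over permutations gives $\liminf\mathcal E^{(\ell)}_{\rm est}\ge e$.

For a new input, write $h^j=\omega^j+\xi^j$, with $\omega^j=\Psi_{\rm new}\bar s_j$. Given $\mathcal G$ and this input, the $\xi^j$ are independent centred Gaussians. By (13), their covariances tend to $\Omega_\ell$. Since $h$ is asymptotically standard Gaussian, dividing characteristic functions shows that $(\omega,\xi)$ has the limit law stated in Theorem 4.1.

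By continuity, $\mathbb E[A_\pi^{\rm new}\mid\mathcal G,X^{\rm new}]=\bar A_\pi(\omega)+o(1)$. The Gram matrix of the vectors $x_a^{\rm new}V_\pi/\sqrt d$ tends to the identity in $L^2$. By (2), the error of the best predictor given $\mathcal G$ tends to the second limit in (6). No predictor based on $\mathcal D$ can do better.

## Appendix E. Analysis of the algorithm

The net in Step 2 has $d^{o(1)}$ points. Apart from computations in fixed dimension, every other operation is linear algebra in dimension $O(d^2)$. This proves the claim on the running time.

### E.1 Values and attention maps

Give the range of $Z$ the norm $(\frac1n\sum_\mu\|\cdot\|_F^2)^{1/2}$. Put
$$Z_0(G)^\mu=\sum_{\pi\ne\emptyset}d^{-1}\operatorname{Tr}(V_\pi G^\top)A^\mu_\pi.$$
By (2) and (8),
$$\|Z-Z_0\|_{\rm op}^2\le C(1+\Delta)d/n\to0. \tag{17}$$

The map $Z_0$ vanishes on the orthogonal complement of the $V_\pi$, which are asymptotically orthonormal. On their span it is bounded above and below. Indeed, the limiting Gram matrix of the $A_\pi$ is positive definite: a relation $\sum c_\pi A_\pi=0$ on $\mathcal S^{LH}$ gives $\sum c_\pi t_\pi=0$ on a cube by (7), and so $c=0$.

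Perturbation of singular subspaces now gives $\Theta_0\in O(p)$ with
$$\Big\|G_i-\sum_\pi(\Theta_0)_{i\pi}V_\pi\Big\|\to0.$$
Capping singular values is the projection on a convex set containing these targets, so it preserves the estimate.

As a function of $\Theta'=\Theta\Theta_0$, the score of Step 2 converges uniformly to a continuous function. This follows from (17), the bounded operator norms, the free limit and Section D.1. The limit vanishes at the identity. We show that its only zeros are relabellings within layers.

At a zero, the elements $V'_\pi=\sum_{\pi'}\Theta'_{\pi\pi'}V_{\pi'}$ satisfy $V'_\pi=V'_{j_1}\cdots V'_{j_m}$. Words in the $V_j$ are linearly independent, so these are identities of noncommutative polynomials.

Take a path of length $L$. The left side has degree at most $L$, and each factor on the right has degree at least 1. So each factor is linear. Every monomial of the product must be a path, which forces each $V'_j$ to involve only heads in the layer of $j$. Thus $\Theta'$ acts on each layer by an orthogonal $H\times H$ matrix.

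The second term of the score forces $\sum_i\Theta'_{ji}A_i\in\mathcal S$ throughout $\mathcal S^{LH}$. By (7), this gives $\Theta'_{ji}\ge0$. A nonnegative orthogonal matrix is a permutation, and multiplicativity determines the other rows of $\Theta'$.

Consequently, after a $\mathcal G$-measurable relabelling,
$$\|\hat V_\pi-V_\pi\|\to0,\qquad\|\hat V_\pi\|_{\rm op}\le C,\qquad\frac1n\sum_\mu\|\hat A_j^\mu-A_j^\mu\|_F^2\to0. \tag{18}$$
The relabelling does not affect the prediction, because the unique solution of (5) is invariant under it.

### E.2 Query–key matrices

Fix a head, write $s=s_j$, and keep $\eta$ fixed. Build $\hat\Psi$, $\hat B$, $\hat\Phi$ and $\hat R$ from the estimates, stacking samples so that $\Phi=B\Psi$ with $B$ block diagonal. By (8), $\Psi$ and $\hat\Psi$ have bounded operator norms.

The estimates depend on $s$, so we control them through (18) alone. Put $u=(\eta+\Phi\Phi^\top)^{-1}\Phi s$. We claim that
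$$|(\hat\Phi-\Phi)s|=o(d),\qquad|(\hat\Phi-\Phi)^\top u|=o(d). \tag{19}$$
Decompose
$$(\hat\Phi-\Phi)s=(\hat B-B)\Psi s+\hat B(\hat\Psi-\Psi)s,$$
$$(\hat\Phi-\Phi)^\top u=\hat\Psi^\top(\hat B-B)^\top u+(\hat\Psi-\Psi)^\top B^\top u.$$

Condition on the inputs, the values and the earlier layers. Then $\Psi s$ and $u$ are centred Gaussian with bounded covariance, so their coordinates have bounded fourth moments. The blocks of $\hat B-B$ are bounded and tend to zero in mean square. Cauchy–Schwarz shows that the first term of each line is $o(d)$.

The second terms are bounded by constant multiples of sums of $\|(\hat{\mathcal V}_\iota-\mathcal V_\iota)N\|_F$ and $\|(\hat{\mathcal V}_\iota-\mathcal V_\iota)^*N\|_F$. Here $N$ is either $s$ or
$$\frac1d\sum_\mu(B_\mu^\top u_\mu)_\iota\,(x_a^{\mu\top}x_b^\mu-\delta_{ab}I).$$
By (8), each such $N$ is conditionally a centred Gaussian matrix with bounded covariance operator. A net argument gives $\|N\|_{\rm op}=O(\sqrt d)$. Each of these norms is therefore at most $C\|N\|_{\rm op}\max_\pi\|\hat V_\pi-V_\pi\|_F=o(d)$. This proves (19).

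Truncating an entry at $e^{-1/\eta}$ changes $\log A_{ab}$ by at most $\eta|\log A_{ab}|^2$. The truncated logarithm is Lipschitz, and the logits have bounded empirical fourth moments. Hence (18) and (19) give
$$|\hat y-\hat\Phi s|\le(C\eta+o(1))d.$$
The minimizer $\hat s=\sqrt d\,\hat S$ of Step 3 satisfies
$$\hat s-s=-\hat Rs+(\eta+\hat\Phi^\top\hat\Phi)^{-1}\hat\Phi^\top(\hat y-\hat\Phi s).$$
The last term has norm at most $(C\sqrt\eta+o(1))d$. For the first, use $u$ as a test vector together with (19):
$$|\hat Rs|^2\le s^\top\hat Rs=\min_{u'}\big(|s-\hat\Phi^\top u'|^2+\eta|u'|^2\big)\le s^\top Rs+o(d^2).$$
Since $R$ is independent of $s$, we have $s^\top Rs=d^2(\operatorname{tr}R+o(1))$.

With high probability the final projection does not increase the error. It also makes the error uniformly integrable. By (16) and the lower bound of Section D.4,
$$\mathbb E|\hat s-s|^2/d^2\to e$$
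as $d\to\infty$ and then $\eta\to0$.

### E.3 Prediction

The vector $\hat s$ is $\mathcal G$-measurable, and $\bar s=\mathbb E[s\mid\mathcal G]$. In the same double limit,
$$\mathbb E|\hat s-\bar s|^2=\mathbb E|\hat s-s|^2-\mathbb E|\bar s-s|^2=o(d^2).$$
As a matrix, $\bar s=(1-P_\ell)s$ has operator norm $O(\sqrt d)$, by the net argument above. Averaging over the new input and using (18),
$$\mathbb E_{X^{\rm new}}|\hat\omega^j-\omega^j|^2\le\frac2{d^2}\sum_\iota\|\hat{\mathcal V}_\iota\hat s-\mathcal V_\iota\bar s\|_F^2\to0.$$

The functions $\bar A_\pi$ are bounded and continuous. With (18), this shows that the prediction of Step 4 differs from $\mathbb E[X_L^{\rm new}\mid\mathcal G,X^{\rm new}]$ by $o(d)$ in expected squared Frobenius norm. Its error therefore tends to the lower bound of Section D.4. This completes the proofs of Theorems 4.1 and 4.2. ∎
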